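\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Optimal Estimation of Animal Motion Submanifolds\\ from Unlabeled Recordings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the configuration manifold of a motion can be learned from one noisy recording. The manifold $Q$ is the image of a known manifold $S$ under an unknown $C^r$ embedding. The points of $S$ that label the frames, such as gait phases, are not observed. The motion is an arbitrary H\"older path that covers $Q$ evenly. The errors are independent and centered, with bounded variances and otherwise arbitrary laws. We find the minimax Hausdorff risk up to constant factors, jointly in the number of frames and the frame rate. Above an explicit frame rate it equals the optimal rate of regression with known labels. Below that rate it is set by the $r$-th power of the error of tracking a single pose, reduced by an exact logarithmic factor, or by an identifiability limit. The optimal rate is attained in polynomial time. The paper closes with examples for periodic and quasiperiodic gaits.
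\end{abstract}

\section{Introduction}

Low-dimensional descriptions of locomotion are used in biomechanics, robotics and animation. Geometric mechanics places a motion on a configuration manifold \cite{bullo}, latent variable models fit such structure to motion capture data \cite{wang}, and phase estimators assign to each frame a position in the gait cycle \cite{revzen,wilshin}. Powell and Kurdila \cite{pk} asked for a general method that recovers the manifold underlying a motion at a guaranteed rate. They write it as $Q=\gamma(S)$ for a known template $S$, and estimate $\gamma$ by distribution-free regression on independent pairs $(s_i,x_i)\in S\times\RR^d$. The sequel \cite{koopman} dispenses with the template, but assumes that states are observed exactly.

A camera does not record the labels $s_i$. It records noisy positions $x_i$ and the order in which they occur. The basic question is whether the order can replace the labels when neither the dynamics nor the law of the noise is known.

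The theory of manifold estimation treats unordered samples, and it needs small or structured noise. Polynomial rates are known for vanishing noise \cite{aamari} and for uniform samples from a thin tube \cite{aizenbud}. Recent methods for small isotropic Gaussian noise have errors quadratic in the noise level \cite{liyao,qiao}. At a fixed noise level, rates are logarithmic for Gaussian noise \cite{genovese} and for unknown noise with independent blocks of coordinates \cite{capitao}. The closest results that use time concern other targets, under specified dynamics. Bigot and Gendre \cite{bigot} find minimax rates for a periodic template observed with one random shift per curve. Maillet and Szymanski \cite{maillet} average consecutive noisy observations of a diffusion and obtain polynomial rates for its invariant density. To our knowledge, the optimal rate for recovering a manifold from a noisy recording has not been determined, even for a closed curve.

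We formulate this problem in Sections \ref{sec:kin} and \ref{sec:problem}. Let $Q$ have dimension $p$ and smoothness $r$, let the motion have smoothness $\beta$ in time, and let $m$ frames be taken at spacing $\Delta$. Set
\begin{equation}\label{eq:scales}
h_0=\Big(\frac{\log m}{m}\Big)^{\frac1{2r+p}},\qquad
\tau=\Delta^{\frac{\beta}{2\beta+1}},\qquad
\Lambda=\log\Big(e+\frac{\tau}{h_0}\Big).
\end{equation}
The main result is that the minimax Hausdorff risk is, up to constant factors,
\begin{equation}\label{eq:rate}
\psi:=\Big(\frac{\log m}{m}\Big)^{\frac r{2r+p}}
+\Big(\frac{\Delta^{\beta}}{\Lambda^{\beta+1}}\Big)^{\frac r{2\beta+1}}
+\Delta^{2\beta}.
\end{equation}
The first term is the optimal uniform rate of regression with labels \cite{stone}. The other two are the exact price of not having labels. Smoothing in time locates one pose to within $\tau$, and a fitting method with quadratic error would suggest the accuracy $\tau^2$ for $Q$. The second term is instead $\tau^r$, divided by a power of $\Lambda$. The third term is the size of a deformation of $Q$ that no amount of data can detect.

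Sections \ref{sec:poly} and \ref{sec:kernels} construct the two ingredients of the estimator. The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:examples} gives examples.

Several tools are borrowed. Products of independent replicates are classical in polynomial errors-in-variables models \cite{hausman}. Debiased vanishing polynomials are used in \cite{gonzalez} to estimate algebraic sets under known Gaussian noise. Band-limited kernels are used for supports in \cite{genovese,capitao}, and truncated means for heavy tails in \cite{bubeck}. The pairing of polynomial approximation with moment-matching priors goes back to \cite{lepski}. The main new steps are a multiscale expansion that localizes the hidden motion below the tracking error $\tau$, and a family of motions showing that this localization cannot be improved.

\section{Problem Formulation}

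\subsection{Kinematics and Observations}\label{sec:kin}

Let $S$ be a known compact, connected, smooth Riemannian manifold without boundary, of dimension $p\ge1$, that embeds smoothly in $X=\RR^d$. For $s>0$, the $C^s$ norm bounds the derivatives of order less than $s$, together with the H\"older seminorm of exponent $s-\lceil s\rceil+1$ of the highest of them. On $S$ it is computed in a fixed finite atlas. Fix $r>1$ and $\beta,L,\sigma>0$. We make four assumptions.
\begin{itemize}
\item[(A1)] $Q=\gamma(S)$, where $\gamma$ belongs to the class $\Gamma$ of maps $S\to X$ with $\|\gamma\|_{C^r}\le L$ and $|\gamma(s)-\gamma(s')|\ge d_S(s,s')/L$.
\item[(A2)] The motion $q:[0,m\Delta]\to Q$ satisfies $\|q\|_{C^\beta}\le L$. We write $q_i=q(i\Delta)$.
\item[(A3)] The data are $x_i=q_i+\varepsilon_i$, $0\le i<m$. The errors are independent, with $\EE\varepsilon_i=0$ and $\EE|\varepsilon_i|^2\le\sigma^2$.
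\item[(A4)] For every $z\in Q$, $\ L^{-1}mh_0^p\le\#\{i:q_i\in B(z,h_0)\}\le Lmh_0^p$.
\end{itemize}
The motion is a deterministic unknown, so random motions are covered by conditioning. It need not be periodic, stationary or Markov. The error laws may vary with time and pose, and $\sigma$ may exceed the diameter of $Q$. Thus (A3) includes the case $x_i\sim\mu(\cdot\,|\,s_i)$ with regressor $\gamma$ studied in \cite{pk}, whenever the conditional variances are bounded. Assumption (A4) plays the role of a design density bounded above and below.

We use two standard consequences. Let $\Pi_w$ be the orthogonal projection onto $T_wQ$. By (A1) and the inverse function theorem, there are constants $\rho_0,C$ such that every $w\in Q$ has a chart
\begin{equation}\label{eq:chart}
\varphi_w(u)=w+u+f_w(u)\in Q,\qquad u\in T_wQ,\quad |u|\le\rho_0 .
\end{equation}
Here $f_w$ takes values in $(T_wQ)^\perp$, $f_w(0)=0$, $|Df_w|\le1$ and $\|f_w\|_{C^r}\le C$. Every $x\in Q\cap B(w,\rho_0)$ equals $\varphi_w(\Pi_w(x-w))$. Next, covering and packing $Q$ with balls of radius $h_0$ gives
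\begin{equation}\label{eq:count}
\begin{aligned}
\#\{i:q_i\in B(z,s)\}&\le Cms^p &&(z\in X,\ s\ge h_0),\\
\#\{i:q_i\in B(z,s)\}&\ge cms^p &&(z\in Q,\ h_0\le s\le1).
\end{aligned}
\end{equation}

\subsection{The Learning Problem without Labels}\label{sec:problem}

Without labels, $\gamma$ is determined at most up to reparametrization. The target is therefore the coordinate-free object $Q$. With $d_H$ the Hausdorff distance, the minimax risk is
\[
\mathcal R(m,\Delta)=\inf_{\hat Q}\ \sup\ \EE\, d_H(\hat Q,Q).
\]
The infimum is over all estimators based on $x_0,\dots,x_{m-1}$. The supremum is over all embeddings, motions and error laws that satisfy (A1)--(A4).

Throughout, we fix an arbitrary $\kappa>0$ and assume that $\Delta\le m^{-\kappa}$ and that $m$ is sufficiently large. In particular $\Lambda\le\log m$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $S,d,r,\beta,L,\sigma,\kappa$, which the estimator may use. We write $\|U\|_2=(\EE|U|^2)^{1/2}$, $\ell=\lceil r\rceil-1$ and $\bar\beta=\lceil\beta\rceil$.

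The estimator has three tuning constants, fixed in this order: a small $\theta\le1/2$, a large integer $N_0\ge1/\theta$, and a small $\eta\le1/2$. Put
\[
N=N_0+\lfloor\eta\Lambda\rfloor,\qquad h=\frac{\psi^{1/r}}{\eta\theta},\qquad A=\theta Nh,\qquad n_0=1+\ell\bar\beta,\qquad n=n_0+5N.
\]
Let $K$ be the power of two in $[A^{-2},2A^{-2})$, and let $\omega=(n\Delta)^{\min(\beta,1)}$. Since $N\ge\eta\Lambda$, definition \eqref{eq:rate} gives
\begin{equation}\label{eq:par1}
A\ge(N\Delta)^{\frac\beta{2\beta+1}},\qquad 4h_0\le h\le A\le m^{-c},\qquad \Delta^{2\beta}\le h^r .
\end{equation}
Also $h\ge\max(h_0,\tau/\Lambda)$. Hence $h/h_0\ge ce^{\Lambda/2}$, and $\omega/h\le m^{-c}$ because $\min(\beta,1)>\beta/(2\beta+1)$. These exponents $c$ do not depend on the tuning constants. For any given $C'$, a small enough $\eta$ therefore ensures that
\begin{equation}\label{eq:par2}
e^{C'N}\le Ch/h_0,\qquad e^{C'N}\omega\le h,\qquad 2^N\le K .
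\end{equation}

Cut the recording into \emph{packets} of $n$ consecutive frames. Packet $b$ starts at frame $bn$, and its \emph{anchor} is the hidden pose $\bar q_b=q_{bn}$. The first $n_0$ frames of the packet will be used to evaluate polynomials at $\bar q_b$. The others, denoted by $x_b^1,\dots,x_b^{5N}$, will be used to locate anchors. For fixed $a$, the sequence $(x_b^a)_b$ is called a \emph{track}. Different tracks are independent. All sums over $b$ run over $\bar\beta K\le b<\lfloor m/n\rfloor$.

\subsection{Polynomials of the Hidden Configuration}\label{sec:poly}

Let $F$ be a real polynomial on $X$ of degree at most $\ell$, with norm $\|F\|=\max_{B(0,L)}|F|$. Let $\mathbf F$ be its polar form, the symmetric function of $\ell$ points that is affine in each and satisfies $\mathbf F(x,\dots,x)=F(x)$.

For $1\le a\le\ell$, interpolate the $\bar\beta$ frames numbered $bn+(a-1)\bar\beta+1,\dots,bn+a\bar\beta$ by a polynomial in time of degree less than $\bar\beta$. Let $V_a$ be its value at time $bn\Delta$. Define
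\[
\hat F_b=\sum_{a=1}^{\ell}\mathbf F(V_1,\dots,V_{a-1},x_{bn},V_{a+1},\dots,V_\ell)-(\ell-1)\mathbf F(V_1,\dots,V_\ell).
\]

\begin{lem}\label{lem:poly}
The variables $\hat F_b$ are independent of each other and of the tracks, and
\[
|\EE\hat F_b-F(\bar q_b)|\le C\|F\|\Delta^{2\beta},\qquad \|\hat F_b\|_2\le C\|F\| .
\]
\end{lem}

\begin{proof}
The frames involved are disjoint. In particular $x_{bn},V_1,\dots,V_\ell$ are independent. Their second moments are bounded, which gives the second estimate. Independence also lets us take expectations inside $\mathbf F$. By Taylor's theorem, $\EE V_a=\bar q_b+\delta_a$ with $|\delta_a|\le C\Delta^\beta$. Expand $\EE\hat F_b$ in the $\delta_a$. The constant term is $F(\bar q_b)$. The term linear in a given $\delta_a$ occurs $\ell-1$ times in the sum and is subtracted $\ell-1$ times. All remaining terms are at least quadratic.
\end{proof}

\subsection{Approximant Kernels}\label{sec:kernels}

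One track locates $\bar q_b$ only to within $A$. We now combine the tracks into a weight whose expectation behaves like a kernel of the smaller width $h=A/(\theta N)$.

Let $k_0=p+\lceil r\rceil+1$, write $\operatorname{sinc}t=\sin t/t$, and set
\[
\phi(y)=\prod_{i=1}^d\operatorname{sinc}^{2k_0}\Big(\frac{y_i}{2k_0\sqrt d}\Big).
\]
This is the characteristic function of a random vector in the unit ball. It is therefore entire, with $|\phi(y)|\le e^{|y|}$ on $\mathbb C^d$. On $\RR^d$ all its derivatives have operator norm at most one, $\phi\ge1/2$ on the unit ball, and $0\le\phi(y)\le C(1+|y|)^{-k_0}$.

Fix a packet $b$ and a center $z\in X$, and put
\[
R=1+|\bar q_b-z|/A,\qquad D_b=1+|\bar q_b-z|/h\le NR .
\]
For $1\le j\le N$, smooth track $a$ over a window of length $K_j=K2^{-j}$, and take increments between successive windows:
\[
Y_j^a=\frac1{K_j}\sum_{l=1}^{K_j}\sum_{i=1}^{\bar\beta}(-1)^{i+1}\binom{\bar\beta}{i}x^a_{b-il},
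\qquad U_1^a=Y_1^a-z,\qquad U_j^a=Y_j^a-Y_{j-1}^a\quad(j\ge2).
\]
Let $y_j$ and $u_j$ be the same expressions with $\bar q_{b-il}$ in place of $x^a_{b-il}$.

Up to sign, $y_j-\bar q_b$ is an average of $\bar\beta$-th differences of $q$ with steps at most $K_jn\Delta$. By \eqref{eq:par1}, its norm is at most $C(K_jn\Delta)^\beta\le CA2^{-\beta j}$. Moreover $\|Y^a_j-\EE Y^a_j\|_2\le CK_j^{-1/2}$ and $|\EE Y_j^a-y_j|\le C\omega\le CA$. So there is a constant $C_0\ge1$, independent of the tuning constants, such that
\begin{equation}\label{eq:U}
\begin{gathered}
|u_j|\le C_0RA2^{-\beta j},\qquad \|U_j^a\|_2\le C_0RA2^{j/2},\qquad |\EE U_j^a-u_j|\le C_0\omega,\\
\|U_1^a-(\bar q_b-z)\|_2\le C_0A,\qquad \Big|\sum_{j\le N}u_j-(\bar q_b-z)\Big|\le C_0A2^{-\beta N}.
\end{gathered}
\end{equation}

From the first $N$ tracks, form
\begin{equation}\label{eq:P}
P_b=1+\sum_{l=1}^N\frac1{l!\,h^l}\sum_{\substack{j_1,\dots,j_l\ge1\\ j_1+\dots+j_l\le N}}D^l\phi(0)\big[U^1_{j_1},\dots,U^l_{j_l}\big].
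\end{equation}
The constraint on $j_1+\dots+j_l$ allows a high degree in the coarse increments, which are large but accurately measured. It allows only a low degree in the fine increments, which are small but noisy.

Let $I_b$ be the indicator that $|U_1^a|\le3C_0A$ for at least $2N$ of the other $4N$ tracks. Finally, set
\[
W_b=I_bP_b,\qquad w_b=\EE W_b,\qquad M=mh^p/n,\qquad R_0=2048\,C_0^2 .
\]

\begin{lem}\label{lem:kernel}
The tuning constants can be chosen so that, for all $z\in X$,
\begin{itemize}
\item[(a)] $\sum_b|w_b|D_b^r\le C_1M$;
\item[(b)] $\sum_bw_b\ge c_1M$ whenever $\dist(z,Q)\le h/4$;
\item[(c)] $\sum_bD_b^2\,\EE W_b^2\le CR_0^{2N}M$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Second moments.} The inner sum in \eqref{eq:P} has $\binom Nl$ terms, each with independent arguments. Choose $\theta$ with $e^{C_0\theta}\le\sqrt2$. Then \eqref{eq:U} gives
\begin{equation}\label{eq:Pnorm}
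\|P_b\|_2\le2^{N/2}\sum_{l=0}^N\binom Nl\frac{(C_0R\theta N)^l}{l!}\le2^{3N/2}R^Ne^{C_0\theta N}\le(4R)^N .
\end{equation}
By Chebyshev's inequality, $\PP(|U_1^a|\le3C_0A)\le(8C_0/R)^2$; this is trivial when $R\le 8C_0$. A union bound over sets of $2N$ tracks gives $\EE I_b\le(16C_0/R)^{4N}$. Since $I_b$ and $P_b$ are independent,
\begin{equation}\label{eq:Wnorm}
\|W_b\|_2\le\Big(\frac{R_0}{2R}\Big)^N .
\end{equation}
If $|\bar q_b-z|\le h$, each track violates $|U_1^a|\le3C_0A$ with probability at most $1/4$. Markov's inequality then gives $\EE I_b\ge1/2$.

\emph{Means.} Suppose that $R\le R_0$. The mean of $P_b$ is \eqref{eq:P} with $\EE U_j^a$ in place of $U_j^a$. Replace these vectors by $u_j$, one argument at a time. By \eqref{eq:U} and the computation \eqref{eq:Pnorm}, the total change is at most $N(\omega/A)(4R_0)^N$. This is at most $e^{-N}$ by \eqref{eq:par2}.

The resulting expression is exactly the sum of the Taylor coefficients of orders $0,\dots,N$ of the entire function
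\[
g(\zeta)=\phi\Big(h^{-1}\sum_{j=1}^N\zeta^ju_j\Big),\qquad\zeta\in\mathbb C .
\]
On the circle $|\zeta|=\varrho:=2^{\beta/2}$, the first bound in \eqref{eq:U} gives
\[
|g(\zeta)|\le\exp\big(C_0R_0\theta N/(\varrho-1)\big)\le\varrho^{N/2}
\]
for small $\theta$, which we now fix. By Cauchy's estimates, the sum of those coefficients differs from $g(1)$ by at most $C\varrho^{-N/2}$. By the last bound in \eqref{eq:U}, $g(1)$ differs from $\phi((\bar q_b-z)/h)$ by at most $C_0N2^{-\beta N}$.

Put $\alpha_b=\EE I_b$ when $R\le R_0$, and $\alpha_b=0$ otherwise. In the second case use \eqref{eq:Wnorm}, with $N_0\ge k_0$. In both cases we obtain
\begin{equation}\label{eq:w}
\Big|w_b-\alpha_b\,\phi\Big(\frac{\bar q_b-z}h\Big)\Big|\le Ce^{-cN}R^{-k_0}\le CN^{k_0}e^{-cN}D_b^{-k_0},
\end{equation}
with $c,C$ independent of $N_0$ and $\eta$.

\emph{Summation.} Every pose in a packet lies within $C\omega\le h/4$ of its anchor. By \eqref{eq:count}, at most $CMt^p$ packets have $D_b\le t$, for any $t\ge1$. Summing over dyadic $t$ gives $\sum_bD_b^{-p-1}\le CM$. Thus (a) follows from \eqref{eq:w}. For large $N_0$, \eqref{eq:Wnorm} gives $\EE W_b^2\le R_0^{2N}D_b^{-k_0}$, and (c) follows because $k_0\ge p+3$.

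If $\dist(z,Q)\le h/4$, then \eqref{eq:count} shows that at least $cM$ anchors lie in $B(z,h)$. Our sums omit at most $\bar\beta K+1\le Ch^{-2}$ packets. This is $o(M)$, since $M\ge h^{-2r}(\log m)/n$ and $r>1$. Each remaining anchor in $B(z,h)$ has $\alpha_b\phi\ge1/4$, and $\alpha_b\phi\ge0$ always. Therefore $\sum_bw_b\ge(c-CN^{k_0}e^{-cN})M$. Taking $N_0$ large proves (b).
\end{proof}

\subsection{Estimation of the Manifold}\label{sec:upper}

The two constructions give access to the local averages
\[
T(z,F)=\frac1M\sum_bw_bF(\bar q_b),
\]
where the weights are centered at $z$. Group the packets into consecutive runs of length $\bar\beta K$, the last possibly shorter. Let $Z_\nu$ be the sum of $W_b\hat F_b$ over run $\nu$, and define
\[
\hat T(z,F)=\frac1M\sum_\nu Z_\nu\,1_{\{|Z_\nu|\le t_*\}},\qquad t_*=R_0^N\sqrt{M/\log m}.
\]
Let $\mathcal Z$ be an $h^r$-net of $B(0,L)$. Let $\mathcal F$ be an $h^r$-net of the polynomials of degree at most $\ell$ with $\|F\|\le C_F$, where $C_F$ is a large constant. We include the constant polynomial $h$ in $\mathcal F$. Both nets can be taken to have at most $m^C$ elements.

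\begin{lem}\label{lem:conc}
For every constant $C_*$ there is a constant $C$ such that, with probability at least $1-1/m$,
\[
|\hat T(z,F)-T(z,F)|\le Ch^r\quad\text{for all }(z,F)\in\mathcal Z\times\mathcal F\text{ with }|F(z)|\le C_*h .
\]
\end{lem}

\begin{proof}
For such a pair, Lemma \ref{lem:poly} gives $|\EE\hat F_b|\le ChD_b$. With sums taken over run $\nu$, independence and the Cauchy--Schwarz inequality give
\[
\EE Z_\nu^2=\sum\EE W_b^2\operatorname{Var}\hat F_b+\EE\Big(\sum W_b\,\EE\hat F_b\Big)^2\le C\sum(1+Kh^2D_b^2)\,\EE W_b^2 .
\]
Since $Kh^2\le2$, Lemma \ref{lem:kernel}(c) yields $\sum_\nu\EE Z_\nu^2\le Ct_*^2\log m$. Truncation therefore changes the mean of $\sum_\nu Z_\nu$ by at most $Ct_*\log m$.

Each $Z_\nu$ depends only on its own run and the preceding $\bar\beta K$ packets. Hence the $Z_\nu$ with $\nu$ of a given parity are independent. Apply Bernstein's inequality to each parity class, and take a union bound over the nets. With probability at least $1-1/m$, all the truncated sums lie within $Ct_*\log m$ of their means. By \eqref{eq:par2},
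\[
\frac{t_*\log m}{M}=R_0^N\sqrt n\,\Big(\frac{h_0}h\Big)^{r+p/2}h^r\le Ch^r .
\]
Finally, $M^{-1}\sum_\nu\EE Z_\nu$ differs from $T(z,F)$ by at most $C\Delta^{2\beta}\le Ch^r$, by Lemmas \ref{lem:poly} and \ref{lem:kernel}(a).
\end{proof}

Put $C_2=4C_1/c_1$. Given constants $G\ge2$, $C_3$ and $C_4$, the estimator is defined in three steps.
\begin{enumerate}
\item Form the rough estimate $\tilde Q=\{z\in\mathcal Z:\hat T(z,h)\ge c_1h/2\}$.
\item Call $F\in\mathcal F$ a \emph{local equation} at $y\in\tilde Q$ if $|F(y)|\le(C_2+1)h$ and
\[
|\hat T(z,F)|\le C_3h^r\quad\text{for all }z\in\mathcal Z\cap B(y,3Gh).
\]
\item Let $\hat Q$ consist of those $y\in\tilde Q$ for which $|F(y)|\le C_4h^r$ for every local equation $F$ at $y$. If there are none, put $\hat Q=\{0\}$.
\end{enumerate}

\begin{thm}\label{th:upper}
Let $r>1$, $\beta>0$ and $\Delta\le m^{-\kappa}$. The constants can be chosen so that, uniformly under (A1)--(A4),
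\[
\PP\big(d_H(\hat Q,Q)>C\psi\big)\le1/m,\qquad \EE\,d_H(\hat Q,Q)\le C\psi .
\]
The set $\hat Q$ is computed with at most $m^C$ arithmetic operations and comparisons. If $\hat\gamma\in\Gamma$ minimizes $d_H(\hat\gamma(S),\hat Q)$, then the same risk bounds hold for $\hat\gamma(S)$, which is a $C^r$ submanifold diffeomorphic to $S$.
\end{thm}

\begin{proof}
The constants are chosen in the order $G,C_*,C_3,C_4$, and the choice of $G$ is made below. Every pair used in Steps 1 and 2 satisfies $|F(z)|\le CGh$, and this determines $C_*$. We work on the event of Lemma \ref{lem:conc}. Since $h^r=o(h)$, Lemma \ref{lem:kernel}(b) shows that $\tilde Q$ contains every net point within $h/4$ of $Q$. Every $z\in\tilde Q$ has $\sum_bw_b\ge c_1M/4$, so $\dist(z,Q)\le C_2h$ by Lemma \ref{lem:kernel}(a).

\emph{Retained points are close to $Q$.} Let $y\notin Q$ be retained in Step 3, and let $w$ be a nearest point of $Q$. The unit vector $v=(y-w)/|y-w|$ is normal to $Q$ at $w$. Let $f_w^\ell$ be the Taylor polynomial of degree $\ell$ of $f_w$ at $0$, and put
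\[
F_0(x)=v\cdot\big(x-w-f_w^\ell(\Pi_w(x-w))\big).
\]
Then $F_0(y)=|y-w|\le C_2h$. By \eqref{eq:chart}, $\|F_0\|\le C_F$ for a suitable $C_F$, and $|F_0(x)|\le C|x-w|^r$ on all of $Q$. Take $F\in\mathcal F$ with $\|F-F_0\|\le h^r$. For $z\in B(y,3Gh)$ we have $|F(\bar q_b)|\le CG^rh^rD_b^r$, and hence $|T(z,F)|\le CG^rh^r$. Thus $F$ is a local equation at $y$ once $C_3$ is large. Step 3 now gives $|y-w|\le(C_4+1)h^r$.

\emph{Points close to $Q$ are retained.} Let $w\in Q$, and take $y\in\mathcal Z$ with $|y-w|\le h^r$. Then $y\in\tilde Q$. Let $F$ be any local equation at $y$, and let $g$ be the Taylor polynomial of degree $\ell$ of $F\circ\varphi_w$ at $0$. Let $\epsilon=|g(u_*)|$ be the maximum of $|g|$ on $\{|u|\le Gh\}$. By scaling and equivalence of norms on polynomials, for all $u\in T_wQ$,
\[
|g(u)-g(u_*)|\le C\epsilon\sum_{k=1}^\ell\Big(\frac{|u-u_*|}{Gh}\Big)^k\le\frac{C\epsilon}G\Big(1+\frac{|u-u_*|}h\Big)^r .
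\]
Choose $z\in\mathcal Z$ within $h^r$ of $\varphi_w(u_*)$. Then $z\in B(y,3Gh)$ and $\dist(z,Q)\le h/4$. If $\bar q_b\in B(w,\rho_0)$, then $\bar q_b=\varphi_w(u)$ with $|u-u_*|\le hD_b$ and $|u|\le2GhD_b$. Consequently
\[
|F(\bar q_b)-g(u_*)|\le C(\epsilon/G+G^rh^r)D_b^r .
\]
This also holds for the other anchors, because the left side is bounded and $hD_b\ge\rho_0/2$. Multiply by $|w_b|/M$, sum, and use Lemma \ref{lem:kernel}(a) and (b). We get
\[
c_1\epsilon\le|T(z,F)|+C\epsilon/G+CG^rh^r,
\]
where $C$ does not depend on $G,C_*,C_3,C_4$. Choose $G\ge2C/c_1$. Since $F$ is a local equation, $|T(z,F)|\le Ch^r$, and so $\epsilon\le Ch^r$. Now $|F(y)|\le|g(0)|+Ch^r\le Ch^r$. Thus $y$ is retained once $C_4$ is large.

The two parts give $d_H(\hat Q,Q)\le Ch^r\le C\psi$. The exceptional event adds at most $2L/m\le C\psi$ to the expectation.

Written in coordinates, \eqref{eq:P} has at most $(2d)^N\le m^C$ terms, and the nets have polynomial size. This gives the operation count. The class $\Gamma$ is compact in the uniform norm, so $\hat\gamma$ exists. It can be chosen measurably because $\hat Q$ takes finitely many values. The triangle inequality gives $d_H(\hat\gamma(S),Q)\le2d_H(\hat Q,Q)$.
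\end{proof}

\subsection{Optimality of the Rate}\label{sec:lower}

A recording that is too short cannot satisfy (A4). To construct admissible motions, we require that its duration $m\Delta$ satisfy
\begin{equation}\label{eq:duration}
m\Delta\ge h_0^{-p}\log^2m .
\end{equation}
For $\Delta=m^{-a}$ this allows every $0<a<2r/(2r+p)$.

\begin{thm}\label{th:lower}
Let $r>1$, $0<\beta\le r$, $\sigma>0$, and $L\ge L_0(S,d,r,\beta)$. If $\Delta\le m^{-\kappa}$, condition \eqref{eq:duration} holds, and $m$ is large, then
\[
c\psi\le\mathcal R(m,\Delta)\le C\psi .
\]
The first two terms of $\psi$ remain lower bounds when the errors are known to be $N(0,\sigma^2I/d)$. The first remains one when the labels are also observed.
\end{thm}

\begin{proof}
By Theorem \ref{th:upper}, it suffices to bound the risk below by each term of \eqref{eq:rate}.

Flatten a smooth embedding of $S$ near one point and rescale it. This gives a smooth embedding $\gamma_*$ whose image $Q_*$ agrees in $B(0,2)$ with $\RR^p=\operatorname{span}(e_1,\dots,e_p)$. Lemma \ref{lem:motion} in the Appendix supplies a motion $q^0$ that covers $Q_*$ evenly. Its offset $\upsilon$ is zero unless stated otherwise. Let $\chi:\RR^p\to[0,1]$ be smooth, supported in $B(0,1)$, and equal to one on $B(0,1/2)$.

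For the first two terms the errors are $N(0,\sigma_0^2I)$, where $\sigma_0^2=\sigma^2/d$. We choose a function $f$ and centers $z_1,\dots,z_J$ so that the translates $f(\cdot-z_k)$ have disjoint supports in the unit disc of $\RR^p$. Let $\mathcal L_0$ displace each point $u$ of that disc by $\sum_kf(u-z_k)e_d$ and fix the rest of $Q_*$. Define $\mathcal L_j$ likewise, with the sign of the $j$-th term reversed.

In both cases we will have $\|f\|_{C^r}\le C$ and $\|f\|_{C^1}\to0$. Hence $\mathcal L_j\circ\gamma_*\in\Gamma$, and the manifolds $Q_j=\mathcal L_j(Q_*)$ are at Hausdorff distance at least $|f(0)|$ from each other. The bounds on norms and frame counts used to check (A1), (A2) and (A4) depend only on $Q_*,r,\beta$, and they determine $L_0$.

Let $\PP_j$ be the law of the data under hypothesis $j$. By Fano's inequality \cite{tsybakov}, every test among $\PP_1,\dots,\PP_J$ errs with average probability at least
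\begin{equation}\label{eq:fano}
1-\frac{\max_j\mathrm{KL}(\PP_j\|\PP_0)+\log2}{\log J}.
\end{equation}

\medskip\noindent\emph{The first term.} Take $f(u)=\theta h_0^r\chi(u/h_0)$, $J\asymp1/h_0$, and the motion $\mathcal L_j\circ q^0$. It satisfies (A4) by \eqref{eq:even}, and its labels do not depend on $j$. We have $\mathrm{KL}(\PP_j\|\PP_0)\le C\theta^2mh_0^{2r+p}=C\theta^2\log m$. For a small constant $\theta$, \eqref{eq:fano} exceeds $1/2$, so the risk is at least $ch_0^r$.

\medskip\noindent\emph{The second term: corrugations.} We may assume that $\tau\ge h_0$, since otherwise the first term is larger. With new small constants $\eta$ and then $\theta$, redefine
\[
N=\lceil r\rceil+\lfloor\eta\Lambda\rfloor,\qquad A=(N\Delta)^{\frac\beta{2\beta+1}},\qquad h=\frac{\theta A}N,\qquad H=C_5\max(A,A^{1/\beta}),
\]
where $C_5\ge2(\sqrt p+1)$ is a large constant. Then $h^r$ is comparable to the second term of \eqref{eq:rate}. Place $J\asymp1/H\ge m^c$ centers at mutual distances at least $10H$, and take
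\[
f(u)=h^r\,\Omega(u/A)\cos(\pi u_1/h),\qquad \Omega(v)=\prod_{k=1}^p(1-v_k^2)_+^{N+1}.
\]
By the Leibniz rule, for $l\le N$ the $l$-th derivative of $(1-t)^{N+1}(1+t)^{N+1}$ is bounded on $[-1,1]$ by $(N+1)^l2^l(1-t^2)^{N+1-l}$. Hence $\Omega$ has $N$ continuous derivatives, and
\begin{equation}\label{eq:env}
|\partial^\alpha\Omega|\le(4N)^{|\alpha|}\qquad(|\alpha|\le N).
\end{equation}
It follows that $|\partial^\alpha f|\le Ch^{r-|\alpha|}$ for $|\alpha|\le\lceil r\rceil$, which gives the required norms of $f$.

\medskip\noindent\emph{The second term: motions.} If $\beta<1$, use the offset $\upsilon(t)=3H\sin(t/A^{1/\beta})e_1$ in Lemma \ref{lem:motion}. Its $C^\beta$ norm is bounded. Call a maximal time interval in which $|q^0-z_k|<2H$ a \emph{visit} to $z_k$.

Every visit lasts at most $CA^{1/\beta}$. For $\beta\ge1$, this holds because $q^0$ has speed at least $1/2$ and bounded acceleration. For $\beta<1$, the offset sweeps a distance $6H$ in one period, while the smooth part moves by $O(A^{1/\beta})=o(H)$. So a visit contains at most $CA^{1/\beta}/\Delta=CN/A^2$ frames.

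For each visit, draw an independent shift $\xi=h\cdot\mathrm{Binomial}(N,1/2)$, which lies in $[0,A]$. During the visit, replace $q^0$ by $\Psi_\xi(q^0)$. Here
\[
\Psi_\xi(u)=u+\xi\sum_k\chi\big((u-z_k)/H\big)e_1
\]
on the unit disc, and $\Psi_\xi$ is the identity elsewhere on $Q_*$. Under hypothesis $j$, the motion is the image of this path under $\mathcal L_j$. The law $\PP_j$ is averaged over the shifts.

For $\beta\ge1$, the $l$-th time derivative of the added displacement is at most $CAH^{-l}$ for $l\le\bar\beta$. Its $C^\beta$ norm is therefore at most $CAH^{-\beta}\le C$. For $\beta<1$, the displacement is a uniformly Lipschitz function of $q^0$ on each visit, and vanishes on entry and exit. Thus (A2) holds in both cases. For large $C_5$, the maps $\mathcal L_j\circ\Psi_\xi$ and their inverses are $2$-Lipschitz. By Lemma \ref{lem:random}, (A4) holds with probability $1-o(1)$, uniformly in $j$.

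\medskip\noindent\emph{The second term: divergence.} The laws $\PP_0$ and $\PP_j$ are products over the visits and the remaining frames. They differ only on visits to $z_j$. Fix one such visit, and translate so that $z_j=0$. Call frame $i$ \emph{active} if $|q_i^0|\le(\sqrt p+1)A$, and let $k$ be the number of active frames in the visit. Active frames have $\chi(q_i^0/H)=1$. The others have height zero for every shift. Put
\[
g_i(\xi)=h^r\,\Omega\big((q_i^0+\xi e_1)/A\big)\cos(\pi\,q^0_i\cdot e_1/h)
\]
for active frames, and $g_i=0$ otherwise. Let $\mu_\pm(\xi)$ be the vector with entries
\[
q_i^0+\xi\chi(q_i^0/H)e_1\pm g_i(\xi)e_d,
\]
as $i$ runs over the visit. Write $\mathcal N[\mu]$ for the Gaussian density with mean $\mu$ and covariance $\sigma_0^2I$.

A shift by $lh$ multiplies the cosine in $f$ by $(-1)^l$. Under hypothesis $0$, the mean given $\xi=lh$ is therefore $\mu_+(lh)$ for even $l$ and $\mu_-(lh)$ for odd $l$. Under hypothesis $j$ the parities are exchanged. So the two densities of the visit differ by an $N$-th finite difference:
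\begin{equation}\label{eq:diff}
p_0-p_j=2^{-N}\sum_{l=0}^N(-1)^l\binom Nl\Theta(lh),\qquad \Theta(\xi)=\mathcal N[\mu_+(\xi)]-\mathcal N[\mu_-(\xi)] .
\end{equation}

Let $\mathcal H$ be the complex $L^2$ space with weight $1/\mathcal N[\mu_+(0)]$. The map $\mu\mapsto\mathcal N[\mu]\in\mathcal H$ extends holomorphically to complex $\mu$, and a Gaussian integral gives
\begin{equation}\label{eq:gauss}
\|\mathcal N[\mu]\|_{\mathcal H}=\exp\big(|\mu-\mu_+(0)|^2/(2\sigma_0^2)\big).
\end{equation}
Fix $\xi_0\in[0,A]$. Replacing each $g_i$ by its Taylor polynomial of degree $N$ at $\xi_0$ leaves $\Theta^{(N)}(\xi_0)$ unchanged. By \eqref{eq:env}, these polynomials are bounded by $h^re^{4N}$ on the complex disc $|\xi-\xi_0|\le A$. Choose $\eta$, independently of $\theta$, so small that
\[
\sqrt k\,h^re^{4N}\le C\sqrt N A^{r-1}e^{4N}\le1 .
\]
On that disc the modified means then satisfy
\[
|\mu_+(\xi)-\mu_-(\xi)|\le2\sqrt k\,h^re^{4N},\qquad
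|\mu_\pm(\xi)-\mu_+(0)|\le2A\sqrt{CN/A^2}+2\le C\sqrt N .
\]
By \eqref{eq:gauss} and Cauchy's estimate, $\mu\mapsto\mathcal N[\mu]$ is $e^{CN}$-Lipschitz on the ball of radius $C\sqrt N$ about $\mu_+(0)$. Cauchy's estimate in $\xi$ now gives
\[
\|\Theta^{(N)}(\xi_0)\|_{\mathcal H}\le N!\,A^{-N}e^{CN}\sqrt k\,h^r .
\]
The sum in \eqref{eq:diff} has norm at most $h^N\sup_{[0,A]}\|\Theta^{(N)}\|_{\mathcal H}$, and $N!(h/A)^N\le\theta^N$. Since $p_0\ge2^{-N}\mathcal N[\mu_+(0)]$,
\[
\mathrm{KL}(p_j\|p_0)\le\int\frac{(p_j-p_0)^2}{p_0}\le2^N\|p_j-p_0\|_{\mathcal H}^2\le(C\theta)^{2N}kh^{2r},
\]
with $C$ independent of $\theta$.

By \eqref{eq:even}, the visits to $z_j$ contain at most $CmA^p$ active frames in total. We also have $h\le A\le N\tau$ and $\tau/h_0\le e^\Lambda\le e^{N/\eta}$. Therefore
\[
\mathrm{KL}(\PP_j\|\PP_0)\le(C\theta)^{2N}m\tau^{2r+p}\le\big(C^2\theta^2e^{(2r+p)/\eta}\big)^N\log m .
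\]
For small $\theta$, \eqref{eq:fano} exceeds $1/2$. Discarding the motions that violate (A4) costs $o(1)$ in probability. Hence the risk is at least $ch^r$.

\medskip\noindent\emph{The third term.} Let $w$ be a point of $Q_*$ farthest from the origin. Choose a smooth tangent field $v$ with $v(w)\ne0$, and let $\Phi_t$ be its flow. By the choice of $w$, the second fundamental form satisfies $\mathrm{II}_w(v,v)\ne0$. Put $\delta=\Delta^\beta$ and $\bar\Phi=\frac12(\Phi_\delta+\Phi_{-\delta})$, a map from $Q_*$ to $X$. It differs from the identity by $O(\delta^2)$ in every $C^k$ norm. The normal component of $\bar\Phi(w)-w$ is $\frac12\delta^2\mathrm{II}_w(v,v)+O(\delta^3)$. Thus $\bar\Phi\circ\gamma_*\in\Gamma$ and $d_H(Q_*,\bar\Phi(Q_*))\ge c\delta^2$.

Let $\xi_i$ be independent uniform signs. The data $x_i=\Phi_{\delta\xi_i}(q_i^0)$ arise in two ways. In the first, the manifold is $\bar\Phi(Q_*)$, the motion is $\bar\Phi\circ q^0$, and the errors are independent, centered and of size $O(\delta)$. In the second, the manifold is $Q_*$, the errors vanish, and the motion is
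\[
\Phi_{\zeta(t)}(q^0(t)),\qquad\zeta(t)=\delta\sum_i\xi_i\,\chi\big(2(t/\Delta-i)e_1\big).
\]
Here $\|\zeta\|_{C^\beta}\le C$. Assumption (A4) holds in the first case by \eqref{eq:even}, and with probability $1-o(1)$ in the second by Lemma \ref{lem:random}. The data have the same law in both cases, so the risk is at least $c\Delta^{2\beta}$.
\end{proof}

\section{Examples}\label{sec:examples}

Under the hypotheses of Theorem \ref{th:lower}, an unlabeled recording attains the labeled rate $h_0^r$ if and only if
\begin{equation}\label{eq:threshold}
\Delta=O\big(h_0^{\max\{2+1/\beta,\ r/(2\beta)\}}\big).
\end{equation}
Indeed, the second term of \eqref{eq:rate} is $O(h_0^r)$ exactly when $\tau=O(h_0)$, and the third exactly when $\Delta=O(h_0^{r/(2\beta)})$. When $r<4\beta+2$, the third term is smaller than the second. In that range, arbitrary errors of bounded variance are no harder than Gaussian errors with a known law.

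Consider motions of bounded acceleration, so that $\beta=2$, and let $\Delta=m^{-a}$ with $0<a<2r/(2r+p)$. A gait cycle traversed at a varying pace has $S=S^1$. A motion with two independent rhythms has $S=S^1\times S^1$. Writing $a_*$ for the threshold in \eqref{eq:threshold}, the minimax rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\hline
$S$ & $r$ & $a_*$ & rate for $a\ge a_*$ & rate for $a<a_*$\\
\hline
$S^1$ & $2$ & $1/2$ & $(\log m/m)^{2/5}$ & $\Delta^{4/5}(\log m)^{-6/5}$\\
$S^1$ & $4$ & $5/18$ & $(\log m/m)^{4/9}$ & $\Delta^{8/5}(\log m)^{-12/5}$\\
$S^1$ & $12$ & $3/25$ & $(\log m/m)^{12/25}$ & $\Delta^{4}$\\
$S^1\times S^1$ & $4$ & $1/4$ & $(\log m/m)^{2/5}$ & $\Delta^{8/5}(\log m)^{-12/5}$\\
\hline
\end{tabular}
\end{center}
In every row, smoothing in time tracks a pose with error $\Delta^{2/5}$, so the manifold is recovered far more accurately than the smoothed poses. In the first row, suppose that a stride takes about one unit of time. Then additional strides improve the estimate at the labeled rate until their number is roughly the number of frames per stride. Beyond that point, multiplying the number of strides by a power of the frame rate gains only a logarithmic factor.

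\section{Conclusions}

We have determined the minimax rate for learning a motion submanifold of arbitrary dimension and topology from one unlabeled recording, without a model for the dynamics or for the law of the errors. The order of the frames replaces the labels exactly when \eqref{eq:threshold} holds. The results assume independent errors, even coverage, and known smoothness and variance bounds. The exponent in the operation count grows with $d$ and $r$, and no efficiency is claimed for the final passage from the point set $\hat Q$ to the embedding $\hat\gamma$. Adaptation to unknown smoothness and a practical implementation are left open.

\section*{Appendix}

This appendix constructs the evenly covering motions used in Theorem \ref{th:lower}. Assume \eqref{eq:duration}, and let $\pi_*$ be the nearest-point projection onto $Q_*$. Constants here depend only on $Q_*$ and $\beta$.

We use the following consequence of Bernstein's inequality. Suppose that a sum of independent variables with values in $[0,2/\Delta]$ has mean at most $\mu$, where $\mu\ge cmh_0^p$. Then it deviates from its mean by more than $\mu/4$ with probability at most
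\begin{equation}\label{eq:bern}
2e^{-c\Delta\mu}\le2e^{-c\log^2m}.
\end{equation}

\begin{lem}\label{lem:motion}
There is $\rho>0$ with the following property. For large $m$ and any offset $\upsilon:[0,m\Delta]\to B(0,\rho/32)$, there is a smooth curve $\lambda$ within distance $\rho$ of $Q_*$ whose derivatives up to order $\bar\beta+2$ are bounded by $C$. The curve $\pi_*\circ\lambda$ has speed at least $1/2$, and $q^0=\pi_*(\lambda+\upsilon)$ satisfies
\begin{equation}\label{eq:even}
cms^p\le\#\{i:q_i^0\in B(z,s)\}\le Cms^p\qquad(z\in Q_*,\ h_0/4\le s\le1).
\end{equation}
\end{lem}

\begin{proof}
Take $\rho$ so small that $\pi_*$ is a smooth submersion on the $3\rho$-neighborhood of $Q_*$. Let $\lambda_0$ be a smooth periodic unit-speed curve on $Q_*$ that passes within $\rho/32$ of every point. Let $\alpha:[0,1]\to[0,1]$ be smooth, equal to one near $0$ and to zero near $1$. With $U_j$ independent and uniform in the unit ball of $X$, put
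\[
\lambda(t)=\lambda_0(t)+\rho\big[\alpha(t-j)U_j+(1-\alpha(t-j))U_{j+1}\big],\qquad j\le t\le j+1 .
\]
The derivatives of $\lambda$ are bounded. The velocity of $\pi_*\circ\lambda$ is $\dot\lambda_0+O(\rho)$, with a constant independent of $\lambda_0$. So its speed is at least $1/2$ for small $\rho$.

One of the two coefficients in the bracket is at least $1/2$. Hence $\lambda(t)+\upsilon(t)$ has a bounded density. Restricting the variable with the smaller coefficient to $B(0,1/2)$ shows that this density is also bounded below on $B(\lambda_0(t)+\upsilon(t),\rho/4)$. For each $z\in Q_*$, that ball contains $B(z,\rho/8)$ at a fixed positive fraction of the frame times. Since $\pi_*$ is a submersion, the count in \eqref{eq:even} has expectation comparable to $ms^p$.

The contributions of the intervals $[j,j+1)$ are at most $2/\Delta$, and they are independent for $j$ of a given parity. Apply \eqref{eq:bern} to both parity classes, for $(z,s)$ in a sufficiently fine net of polynomial size. Monotonicity of the counts under inclusion of balls then gives \eqref{eq:even} with probability tending to one. Fix any such realization.
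\end{proof}

\begin{lem}\label{lem:random}
Let $q^0$ satisfy \eqref{eq:even}, and partition the frames into groups of size at most $2/\Delta$. Let $\Psi:Q_*\to Q$ be a random bijection such that $\Psi$ and $\Psi^{-1}$ are $2$-Lipschitz. Apply an independent copy of $\Psi$ to the poses in each group. For large enough $L$, the resulting poses satisfy (A4) with probability at least $1-1/m$.
\end{lem}

\begin{proof}
Let $z\in Q$ and $s\in\{h_0/2,2h_0\}$. The expected number of new poses in $B(z,s)$ is
\[
\EE\,\#\{i:q_i^0\in\Psi^{-1}(Q\cap B(z,s))\}.
\]
This preimage lies between the balls in $Q_*$ of radii $s/2$ and $2s$ about $\Psi^{-1}(z)$. By \eqref{eq:even}, the expectation is comparable to $mh_0^p$. Apply \eqref{eq:bern} for both radii and all $z$ in an $h_0/2$-net of $Q$. Every ball of radius $h_0$ centered on $Q$ lies between two of these balls, which proves (A4).
\end{proof}

\end{document}
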